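# Exact Rates of Decentralized Local Stochastic Extragradient for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case error of decentralized local stochastic extragradient on unconstrained variational inequalities (VIs) with heterogeneous data. We treat strongly monotone operators, monotone operators, and non-monotone operators with a Minty solution. Our upper bounds hold on time-varying networks with local steps, require no connectivity, and allow a stepsize of order $1/L$ whatever the network. We match them by lower bounds for the method on every fixed vertex-transitive network with a positive semidefinite mixing matrix, at every level of noise and heterogeneity. For homogeneous Federated Learning, we obtain the Local SGD rate for general monotone operators, which was known only under additional assumptions. For heterogeneous problems, we show that an arbitrarily small amount of heterogeneity lets the noise create a first-order bias. This bias prevents linear speedup in the monotone case.

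## 1 Introduction

Adversarial training and other equilibrium problems in machine learning are often posed on data held by many devices. The devices sample from different distributions and exchange information only occasionally, through a server or with their neighbors. A simple way to solve such problems is to let each device take stochastic extragradient steps and average its iterate with those it can reach.

Formally, device $m\in\{1,\dots,M\}$ has a stochastic oracle for an operator $F_m:\mathbb R^d\to\mathbb R^d$. With $F=\frac1M\sum_mF_m$, the task is to find $z^*$ such that

$$\langle F(z),z-z^*\rangle\ge0\qquad\text{for all }z\in\mathbb R^d. \tag{1}$$

Saddle-point problems correspond to $F_m=(\nabla_xf_m,-\nabla_yf_m)$.

Beznosikov et al. [1, Theorem 4.1] analyzed this method under three monotonicity assumptions, describing the network by one worst-case mixing time. Their theorem leaves open which terms are necessary and which properties of a network govern the error. We answer both questions.

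**Our contributions.**

1. We prove sharper bounds for the same method, without the mixing assumption of [1] and without assuming bounded iterates (Theorem 5.1).
2. We prove that every term is necessary on each fixed vertex-transitive network with a positive semidefinite mixing matrix (Theorem 5.2). This covers lazy gossip on rings, tori, hypercubes and complete graphs.
3. Under the mixing assumption of [1], we find the best rate attainable with any constant stepsize (Corollary 5.3).

## 2 Related Work

**Extragradient with local steps.** The extragradient method is due to Korpelevich [4], and a stochastic version was analyzed in [5]. The closest work to ours is [1], which we quote from its arXiv version.

Wang and Kale [2] consider homogeneous monotone problems with exact averaging every $\tau$ steps. Their version also averages the extrapolated points. Their general bound exceeds the Local SGD rate by a factor $\sqrt\tau$ in the deterministic term, which they attribute to the expansiveness of the extragradient map. They remove it under further assumptions, in part by changing the algorithm. Dvinskikh et al. [3] obtain sharp rates for homogeneous affine operators.

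**Other decentralized methods for VIs.** Repeated gossip and correction variables [13, 14] can give faster rates when heterogeneity is large. Our lower bounds concern the method of [1] and do not apply to those algorithms.

**Topology in decentralized SGD.** The mixing assumption of [1] comes from [6]. For minimization on static graphs, Vogels et al. [7] introduced neighborhood-weighted norms and an effective number of neighbors, of which our $1/\nu$ is a variant. Takezawa et al. [8] give rates involving the whole spectrum. Alghunaim [9] builds a time-varying norm from future mixing matrices to analyze gradient tracking. Our potential combines the ideas of [7] and [9]. The new step is an extragradient inequality in this norm that needs no cocoercivity.

**Lower bounds.** Bias caused by noise and client drift underlies the lower bounds for Local SGD in [10, 11, 12]. Our first two constructions follow this principle. The third uses periodic state-dependent noise, a source of drift known in physics [15].

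## 3 Algorithm

**Definition 3.1 (Mixing matrices).** The matrices $W_0,W_1,\dots\in[0,1]^{M\times M}$ are doubly stochastic, mutually independent, and independent of the oracle samples. They may be deterministic and need not be symmetric. A local step corresponds to $W_k=I$.

**Algorithm 1 (from [1]).** Set $z_m^0=z^0$. For $k=0,1,\dots$, every node $m$ computes

$$z_m^{k+1/3}=z_m^k-\gamma F_m(z_m^k,\xi_m^k),\qquad z_m^{k+2/3}=z_m^k-\gamma F_m(z_m^{k+1/3},\xi_m^{k+1/3}),$$

$$z_m^{k+1}=\sum_i(W_k)_{mi}\,z_i^{k+2/3}.$$

To describe the network, let $J=\mathbf 1\mathbf 1^\top/M$ and $\Phi_{k,j}=W_{k+j-1}\cdots W_k$, with $\Phi_{k,0}=I$. Put

$$C_{k,j}=\mathbb E[(\Phi_{k,j}-J)^\top(\Phi_{k,j}-J)],\qquad t_j=\sup_k\|C_{k,j}\|_{\rm op}^{1/2},\qquad s_j=\sup_k\frac{\operatorname{tr}C_{k,j}}M .$$

**Definition 3.2 (Network characteristics).** For $\alpha=8\gamma L\in(0,1]$, with $L$ from Assumption 4.1, let

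$$T=\sum_{j\ge0}t_j,\qquad S=\sum_{j\ge0}s_j,\qquad \nu=\frac1M+\alpha\sum_{j\ge0}(1-\alpha)^js_j .$$

Here $T$ is the mixing time of the slowest direction, and $S\le T$ is an average over directions. Both may be infinite. The number $1/\nu\in[1,M]$ counts the nodes whose noise is averaged within about $1/(\gamma L)$ steps. Since $s_0=1-1/M$, we have $\nu\ge\alpha$.

The mixing assumption of [1], which our main theorem does not need, reads as follows.

**Assumption 3.3 (Expected consensus rate).** For some $p\in(0,1]$ and integer $\tau\ge1$, we have $\|C_{l\tau,\tau}\|_{\rm op}\le1-p$ for all integers $l\ge0$.

## 4 Setting and Assumptions

We use the assumptions of [1] on the operators. Throughout, $z^*$ solves (1), so that $F(z^*)=0$, and $\|z^0-z^*\|\le\Omega$.

**Assumption 4.1 (Lipschitzness).** Each $F_m$ is $L$-Lipschitz.

**Assumption 4.2.** The average operator $F$ satisfies one of the following.

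- **(SM)** $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ for all $z,z'$, with $\mu>0$.
- **(M)** The same inequality holds with $\mu=0$.
- **(NM)** Only (1) is assumed.

**Assumption 4.3 (Bounded noise).** Samples are independent across nodes and calls. For all $m$ and $z$, $\mathbb EF_m(z,\xi)=F_m(z)$ and $\mathbb E\|F_m(z,\xi)-F_m(z)\|^2\le\sigma^2$.

**Assumption 4.4 ($D$-heterogeneity).** $\|F_m(z)-F(z)\|\le D$ for all $m$ and $z$.

## 5 Main Results

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. Bars denote averages over nodes, and $\hat z^K=\frac1K\sum_{k<K}\bar z^{k+1/3}$. Our error measures are

$$\mathrm{Dist}=\mathbb E\|\bar z^K-z^*\|^2,\qquad \mathrm{Gap}=\mathbb E\sup_{\|z-z^*\|\le\Omega}\langle F(z),\hat z^K-z\rangle,\qquad \mathrm{Res}=\frac1{KM}\sum_{k<K}\sum_m\mathbb E\|F(z_m^k)\|^2 .$$

Heterogeneity enters only through

$$B=\min\{D,\ \gamma L(TD+\sqrt S\,\sigma)\},$$

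with $B=D$ if $T=\infty$.

**Theorem 5.1 (Main theorem).** Let Assumptions 4.1, 4.3 and 4.4 hold, and let $0<\gamma\le1/(8L)$. On any network from Definition 3.1, Algorithm 1 satisfies the following.

- **Strongly-monotone case:** under (SM),
$$\mathrm{Dist}\lesssim\Omega^2e^{-\gamma\mu K/4}+\frac{\gamma\sigma^2\nu}{\mu}+\frac{B^2}{\mu^2}. \tag{2}$$
- **Monotone case:** under (M), if $\gamma LK\ge1$,
$$\mathrm{Gap}\lesssim\frac{\Omega^2}{\gamma K}+\gamma\sigma^2\nu+\gamma KB^2. \tag{3}$$
- **Non-monotone case:** under (NM), if $\gamma LK\ge1$,
$$\mathrm{Res}\lesssim\frac{\Omega^2}{\gamma^2K}+\sigma^2\nu+KB^2. \tag{4}$$
If also $\gamma LT\le1/2$, the same bound holds for $\frac1K\sum_{k<K}\mathbb E\|F(\bar z^k)\|^2$.

A *symmetry* of $W$ is a permutation of the nodes whose matrix commutes with $W$. We call $W$ *vertex-transitive* if its symmetries can send any node to any other. Staying at $z^0$ gives errors of order at most $\Omega^2$, $L\Omega^2$ and $L^2\Omega^2$ in the three cases. We call these the *trivial levels*.

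**Theorem 5.2 (Matching lower bounds).** Let $M\ge2$ and $W_k\equiv W$, where $W$ is symmetric, positive semidefinite and vertex-transitive. Fix any $L,\Omega>0$, $\sigma,D\ge0$, $K\ge1$ and $0<\gamma\le1/(8L)$. In case (SM), let $L/\mu$ exceed a sufficiently large absolute constant.

In each of the three cases there is an admissible problem, of dimension at most six, whose error is at least an absolute constant times the smaller of:

- the trivial level;
- the right-hand side of (2), (3) or (4), respectively, with $e^{-3\gamma\mu K}$ in place of $e^{-\gamma\mu K/4}$.

In case (NM), this holds for both residual measures.

To compare with [1], put $\chi=\tau/p$ and $\Delta=\chi^2D^2+\chi\sigma^2$.

**Corollary 5.3 (Best constant stepsize).** If Assumption 3.3 also holds, then in each case some $\gamma\in[0,1/(8L)]$ gives

$$\mathrm{Dist}=\tilde O\left(\Omega^2e^{-\frac{\mu K}{32L}}+\frac{\sigma^2}{\mu^2MK}+\min\Big\{\frac{\sigma^2}{\mu^2K},\frac{L\chi\sigma^2}{\mu^3K^2}\Big\}+\min\Big\{\frac{D^2}{\mu^2},\frac{L^2\Delta}{\mu^4K^2}\Big\}\right), \tag{5}$$

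$$\mathrm{Gap}\lesssim\frac{L\Omega^2}K+\frac{\sigma\Omega}{\sqrt{MK}}+\min\Big\{\frac{\sigma\Omega}{\sqrt K},\frac{(L\chi\sigma^2\Omega^4)^{1/3}}{K^{2/3}}\Big\}+\min\Big\{D\Omega,\sqrt{\frac{L\Omega^3\sqrt\Delta}K}\Big\}, \tag{6}$$

$$\mathrm{Res}\lesssim\frac{L^2\Omega^2}K+\frac{\sigma^2}M+\min\Big\{\sigma^2,\frac{(L\Omega\chi\sigma^2)^{2/3}}{K^{1/3}}\Big\}+\min\{KD^2,L\Omega\sqrt\Delta\}. \tag{7}$$

Conversely, for all $M\ge2$, $\tau\ge1$ and $p\le3/4$, there is a network satisfying Assumption 3.3 on which no constant stepsize improves these worst-case rates, capped at the trivial levels, by more than an absolute factor. For (5), this holds for large $L/\mu$, up to logarithms and the constant in the exponent.

The proofs are in the supplementary material. We now discuss each case.

**Strongly-monotone case.** The rate in [1] is

$$\tilde O\Big(\Omega^2e^{-\frac{\mu K}{240L\chi}}+\frac{\sigma^2}{\mu^2MK}+\frac{L^2\Delta}{\mu^4K^2}\Big).$$

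Bound (5) removes the network from the exponent. It caps the network terms by quantities independent of $\chi$. For $D=0$, it also improves the $K^{-2}$ term by the factor $L/\mu$.

**Monotone case.** The general rate in [1], with the supremum outside the expectation, is

$$\frac{L\Omega^2}K+\frac{\sigma\Omega}{\sqrt{MK}}+\sqrt{\frac{L\Omega^3\sqrt\Delta}K}+\sqrt{\frac{\Omega\Delta^{3/2}}{LK}} .$$

Bound (6) controls the stronger criterion and is never larger in order: its third term is at most the geometric mean of the first, third and fourth terms above. For $D=0$ and $p=1$, it gives the Local SGD rate for all Lipschitz monotone operators, without the factor $\sqrt\tau$ of [2].

The case $D=0$ is singular. There the network term is $O(K^{-2/3})$. For any fixed $D>0$ and large $K$, it is at least of order $\sqrt{L\Omega^3\sigma\sqrt\chi/K}$. This expression neither vanishes as $D\to0$ nor decreases with $M$.

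**Non-monotone case.** The analysis in [1] obtains a term $(L\Omega\Delta)^{2/3}K^{-1/3}$ by assuming bounded iterates. Bound (7) drops that assumption and replaces $\Delta$ by $\chi\sigma^2$ in this term. The error floor $L\Omega\sqrt\Delta$ of [1] disappears for $D=0$. For $D>0$ it is unavoidable in the worst case.

The criteria differ here. Since the zeros of a Minty operator need not form a convex set, we measure the residual at the nodes. We cover the criterion of [1], at the network average, when $\gamma LT\le1/2$.

## 6 Examples

For exact averaging and for lazy simple random walks, the explicit eigenvalues give the following orders.

| Network | $T$ | $S$ | $\nu$ |
|---|---|---|---|
| Ring | $M^2$ | $M$ | $1/M+\sqrt\alpha$ |
| Two-dimensional torus | $M$ | $\log M$ | $1/M+\alpha\log(e/\alpha)$ |
| Three-dimensional torus | $M^{2/3}$ | $1$ | $1/M+\alpha$ |
| Exact averaging | $1$ | $1$ | $1/M+\alpha$ |

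On the ring with $D=0$, the best constant stepsize therefore gives, below the trivial level, the worst-case rate

$$\mathrm{Gap}\asymp\frac{L\Omega^2}K+\frac{\sigma\Omega}{\sqrt{MK}}+\frac{(L\sigma^4\Omega^6)^{1/5}}{K^{3/5}} .$$

This does not deteriorate as the ring grows. Under (SM), linear speedup on the homogeneous ring starts after about $(L/\mu)M^2$ iterations, up to logarithms. The bound of [1] requires $(L/\mu)^2M^3$.

## 7 Conclusion

The quantities $T$, $S$ and $\nu$ bound the error of Algorithm 1 on general time-varying networks, and determine it on the transitive networks of Theorem 5.2. Our lower bounds concern constant stepsizes, and the hard instance may depend on $\gamma$ and $K$. They also use the fact that monotonicity is imposed only on $F$. Exact rates for variable stepsizes and for individually monotone $F_m$ are not addressed here.

# Supplementary Material

## A Proof of Theorem 5.1

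### A.1 Notation

We stack local vectors as rows and use the normalized product $\langle X,X'\rangle=\frac1M\sum_m\langle x_m,x'_m\rangle$. A single vector is identified with $M$ equal rows. Let $\Pi=I-J$ and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

The matrices $\mathbf F(X)$ and $\mathbf H(X)$ have rows $F(x_m)$ and $(F_m-F)(x_m)$. Write $Z^k,\tilde Z^k,Y^k$ for the iterates at times $k$, $k+1/3$, $k+2/3$. Omitting the index $k$,

$$\tilde Z=Z-\gamma G,\qquad Y=Z-\gamma\tilde G,\qquad G=(\mathbf F+\mathbf H)(Z)+\Xi,\qquad \tilde G=(\mathbf F+\mathbf H)(\tilde Z)+\tilde\Xi .$$

The noises $\Xi,\tilde\Xi$ are successive martingale differences with conditionally independent rows. All second moments are finite by induction.

Define the deterministic matrices

$$P_k=\alpha\sum_{j\ge0}(1-\alpha)^j\,\mathbb E[\Phi_{k,j}^\top\Phi_{k,j}],\qquad Q_k=\mathbb E[W_k^\top P_{k+1}W_k].$$

Both are symmetric, positive semidefinite and doubly stochastic. Independence and the identity $\mathbb E[\Phi_{k,j}^\top\Phi_{k,j}]=J+C_{k,j}$ give

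$$P_k=\alpha I+(1-\alpha)Q_k,\quad \alpha I\preceq P_k\preceq I,\quad P_k\succeq J,\quad \frac{\operatorname{tr}P_k}M\le\nu,\quad\|P_k-J\|_{\rm op}\le\alpha T. \tag{8}$$

For $P=P_k$, let $\langle X,X'\rangle_P=\langle X,PX'\rangle$ and $\mathcal E(X)=\|X\|^2-\|X\|_P^2$. Since $P$ is symmetric and stochastic,

$$\langle X,X'\rangle-\langle X,X'\rangle_P=\frac1{2M}\sum_{m,i}P_{mi}\langle x_m-x_i,x'_m-x'_i\rangle. \tag{9}$$

### A.2 Two lemmas

**Lemma A.1 (One step).** Put $b=\|P\mathbf H(\tilde Z)\|$ and $\mathcal A=\frac\alpha4\mathcal E(\tilde Z)+\frac{\gamma^2}2\|G\|_P^2$. Pathwise, for every $z$,

$$\begin{aligned}\|Y-z\|_Q^2+2\gamma\langle\mathbf F(\tilde Z),\tilde Z-z\rangle+\mathcal A\le{}&\|Z-z\|_P^2+2\gamma b\|\tilde Z-z\|\\&-2\gamma\langle\tilde\Xi,\tilde Z-z\rangle_P+4\gamma^2\|\tilde\Xi-\Xi\|_P^2 .\end{aligned}$$

*Proof.* Expanding the square gives

$$\|Y-z\|_P^2=\|Z-z\|_P^2-2\gamma\langle\tilde G,\tilde Z-z\rangle_P+\gamma^2\|\tilde G-G\|_P^2-\gamma^2\|G\|_P^2 .$$

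By (8), $Q=P-\alpha(I-Q)\preceq P-\alpha(I-P)$. Moreover, $\mathcal E(\tilde Z)\le2\mathcal E(Y)+2\|Y-\tilde Z\|^2$ and $\alpha I\preceq P$. Hence

$$\|Y-z\|_Q^2\le\|Y-z\|_P^2-\tfrac\alpha2\mathcal E(\tilde Z)+\gamma^2\|\tilde G-G\|_P^2 .$$

By (9), the Lipschitz property and $2\gamma L=\alpha/4$,

$$-2\gamma\langle\mathbf F(\tilde Z),\tilde Z-z\rangle_P\le-2\gamma\langle\mathbf F(\tilde Z),\tilde Z-z\rangle+\tfrac\alpha4\mathcal E(\tilde Z).$$

The contribution of $\mathbf H(\tilde Z)$ is at most $2\gamma b\|\tilde Z-z\|$. Finally, $R=(\mathbf F+\mathbf H)(\tilde Z)-(\mathbf F+\mathbf H)(Z)$ satisfies

$$\|R\|\le\gamma L\|G\|\le\frac{\gamma L}{\sqrt\alpha}\|G\|_P\le\frac18\|G\|_P. \tag{10}$$

Thus $2\|\tilde G-G\|_P^2\le4\|\tilde\Xi-\Xi\|_P^2+\frac1{16}\|G\|_P^2$. Combining these estimates proves the lemma. ∎

**Lemma A.2 (Bias).** For every $k$, $\mathbb Eb_k^2\le144B^2$. If $\gamma LT\le1/2$, then also

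$$\max\{\|\Pi Z^k\|_2,\|\Pi\tilde Z^k\|_2\}\le2\gamma(TD+\sqrt S\sigma). \tag{11}$$

*Proof.* We always have $b_k\le D$. If $\gamma LT>1/2$, then $B\ge D/2$ and we are done. Otherwise, unroll the iteration:

$$\Pi Z^k=-\gamma\sum_{j=1}^k(\Phi_{k-j,j}-J)\tilde G^{k-j},\qquad\Pi\tilde Z^k=\Pi Z^k-\gamma\Pi G^k .$$

Let $x$ be the maximum of the left side of (11) over a finite horizon. The matrix $\Phi_{k-j,j}$ is independent of $\tilde Z^{k-j}$, and $\|\Pi(\mathbf F+\mathbf H)(X)\|\le L\|\Pi X\|+D$. By Minkowski's inequality, the operator terms contribute at most $\gamma T(Lx+D)$.

Conditionally on all mixing matrices, the noise terms are orthogonal. They contribute at most $\gamma\sigma\sqrt S$. Therefore $x\le\gamma T(Lx+D)+\gamma\sigma\sqrt S$, which gives (11).

The maps $F_m-F$ are $2L$-Lipschitz and sum to zero, so $\|J\mathbf H(\tilde Z)\|\le2L\|\Pi\tilde Z\|$. With (8), this yields

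$$(\mathbb Eb_k^2)^{1/2}\le\alpha TD+2L\|\Pi\tilde Z^k\|_2\le12\gamma L(TD+\sqrt S\sigma).\qquad∎$$

### A.3 The three cases

Put $V_k=\mathbb E\|Z^k-z^*\|_{P_k}^2$, $r_k=\|\tilde Z^k-z^*\|_2$ and $A_k=\mathbb E\mathcal A_k$. Then

$$V_{k+1}=\mathbb E\|Y^k-z^*\|_{Q_k}^2,\qquad \mathbb E\|\tilde\Xi-\Xi\|_P^2\le2\sigma^2\nu .$$

For any $\lambda>0$, the two lemmas and Young's inequality give

$$V_{k+1}+2\gamma\,\mathbb E\langle\mathbf F(\tilde Z^k),\tilde Z^k-z^*\rangle+A_k\le V_k+\gamma\lambda r_k^2+N,\qquad N=8\gamma^2\sigma^2\nu+\frac{144\gamma B^2}\lambda. \tag{12}$$

Since $\|\tilde Z-z^*\|^2=\|Z-z^*-\gamma G\|_P^2+\mathcal E(\tilde Z)$, we also have

$$\tfrac12V_k-2A_k\le r_k^2\le2V_k+\tfrac4\alpha A_k. \tag{13}$$

**Strongly-monotone case.** Take $\lambda=\mu$. Using $\gamma\mu\le1/8$ in (12) and (13),

$$V_{k+1}\le V_k-\gamma\mu r_k^2-A_k+N\le(1-\gamma\mu/2)V_k+N .$$

Now $V_0\le\Omega^2$, and $\mathrm{Dist}\le V_K$ because $P_K\succeq J$. This proves (2).

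**Boundedness in the other two cases.** Take $\lambda=1/(8\gamma K)$ and put

$$U=\Omega^2+KN\asymp\Omega^2+\gamma^2K\sigma^2\nu+\gamma^2K^2B^2 .$$

Since $\gamma LK\ge1$, (13) gives $\gamma\lambda r_k^2\le V_k/(4K)+A_k/16$. By (1) and (12),

$$V_{k+1}+\tfrac{15}{16}A_k\le\big(1+\tfrac1{4K}\big)V_k+N .$$

Iterating and then summing, we get

$$\max_{k\le K}V_k\le2U,\qquad\sum_{k<K}A_k\le2U,\qquad\gamma\lambda\sum_{k<K}r_k^2\le U. \tag{14}$$

**Monotone case.** The matrices $Z^{k+1}$ and $Y^k$ have the same row average. Hence

$$\delta_k=\|Z^{k+1}-z\|_{P_{k+1}}^2-\|Y^k-z\|_{Q_k}^2$$

does not depend on $z$, and $\mathbb E\delta_k=0$. Sum Lemma A.1 over $k$ and apply monotonicity at each node. Simultaneously for all $z$ with $\|z-z^*\|\le\Omega$,

$$\begin{aligned}2\gamma K\langle F(z),\hat z^K-z\rangle\le{}&4\Omega^2+2\gamma\Omega\Big\|\sum_{k<K}J\tilde\Xi^k\Big\|+\sum_{k<K}\Big(\delta_k-2\gamma\langle\tilde\Xi^k,\tilde Z^k-z^*\rangle_{P_k}\Big)\\&+\sum_{k<K}\Big(2\gamma b_k(\|\tilde Z^k-z^*\|+\Omega)+4\gamma^2\|\tilde\Xi^k-\Xi^k\|_{P_k}^2\Big).\end{aligned}$$

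Take the supremum and then the expectation. With $2b(x+\Omega)\le b^2/\lambda+2\lambda(x^2+\Omega^2)$ and (14),

$$2\gamma K\,\mathrm{Gap}\le4\Omega^2+2\gamma\Omega\sigma\sqrt{K/M}+KN+2U+\Omega^2/4\le8U .$$

This proves (3).

**Non-monotone case.** For any $X$, we have $\|X\|\le\|PX\|+\sqrt{\mathcal E(X)}$ and $\|PX\|\le\|X\|_P$. Apply this to

$$X=\mathbf F(\tilde Z)=G-\Xi+R-\mathbf H(\tilde Z).$$

By (9), $\mathcal E(X)\le L^2\mathcal E(\tilde Z)$. The estimate (10) holds for $\mathbf F(Z)-\mathbf F(\tilde Z)$ as well as for $R$. Therefore

$$\|\mathbf F(Z)\|\le\tfrac54\|G\|_P+\|\Xi\|_P+b+L\sqrt{\mathcal E(\tilde Z)} .$$

It follows that $\mathbb E\|\mathbf F(Z^k)\|^2\lesssim A_k/\gamma^2+\sigma^2\nu+B^2$, and (14) proves (4).

If $\gamma LT\le1/2$, then $\gamma LTD\le B$ and $\gamma^2L^2S\le\gamma L\le\nu$. The last claim follows from (11) and $\|F(\bar z^k)\|\le\|\mathbf F(Z^k)\|+L\|\Pi Z^k\|$. ∎

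## B Proof of Theorem 5.2

Each hard instance has a block of coordinates that produces a persistent bias and another block that accumulates it.

### B.1 Sources of bias

Put

$$a=L/4,\qquad\epsilon=\gamma a\le1/32,\qquad g=1-\epsilon+\epsilon^2,\qquad k_0=\lceil1/\epsilon\rceil .$$

Let $w$ be the largest eigenvalue of $W$ on $\mathbf 1^\perp$, so that $T=1/(1-w)$. By transitivity,

$$\pi_j:=\sum_i(W^j)_{mi}^2=\frac1M+s_j$$

does not depend on $m$. This sequence is nonincreasing, and $\nu=\alpha\sum_j(1-\alpha)^j\pi_j$. We write $[x]_r$ for the projection of $x$ onto $[-r,r]$. Tildes again denote extrapolated points.

Consider oracles on $\mathbb R$ or $\mathbb R^2$ with means $ay-f_m$ and variance at most $\sigma^2$, where $\sum_mf_m=0$ and $\|f_m\|\le D/2$. Started at zero, Algorithm 1 gives

$$\tilde y^k=(1-\epsilon)y^k+\gamma f-\gamma\Xi^k,\qquad y^{k+1}=W\big(gy^k+(1-\epsilon)\gamma f+\epsilon\gamma\Xi^k-\gamma\tilde\Xi^k\big). \tag{15}$$

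Fix $\ell\in(0,a]$. A *source of height $h$* consists of such oracles and real functions $\phi_m$ with $|\phi_m|\le h$, of one of two types.

- **Type I:** all $\phi_m$ equal one $\sqrt{a\ell}$-Lipschitz function that vanishes at zero.
- **Type II:** each $\phi_m$ is $a$-Lipschitz, $\sum_m\phi_m\equiv0$, and $h\le D/2$.

**Proposition B.1.** There are absolute constants $c_0,c_1\in(0,1]$ such that, whenever $h^2\le c_1(\ell\gamma\sigma^2\nu+B^2)$, some source of height $h$ satisfies

$$\beta_k:=\frac1M\sum_m\mathbb E\phi_m(\tilde y_m^k)\ge c_0h\qquad\text{for all }k\ge k_0 .$$

We first need a bounded vector aligned with a given eigenspace. Norms on $\mathbb R^M$ remain normalized.

**Lemma B.2.** Let $\mathcal V\subseteq\mathbf 1^\perp$ be a nonzero subspace invariant under the symmetries of $W$. Some $u\in[-1,1]^M\cap\mathbf 1^\perp$ has a projection onto $\mathcal V$ of norm at least $1/3$.

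*Proof.* Let $X$ be a centered isotropic Gaussian vector in $\mathcal V$. Its coordinates have equal variances by transitivity, and we scale them to one. For $u=\frac12\Pi\operatorname{sign}(X)$,

$$\mathbb E\langle u,X\rangle=\tfrac12\sqrt{2/\pi}>\tfrac13\ge\tfrac13\mathbb E\|X\| .$$

Some realization therefore satisfies $\langle u,X\rangle>\|X\|/3$. ∎

*Proof of Proposition B.1.* Scaling down the functions $\phi_m$ reduces $h$ and $\beta_k$ in the same proportion. It suffices to give three constructions, the largest of which has the required height.

**Step 1: height $\asymp\sqrt{\ell\gamma\sigma^2\nu}$.** Take $f=0$ and scalar $\mathcal N(0,\sigma^2)$ noise. By (15), for $k\ge k_0$ the variable $\tilde y_m^k$ is a centered Gaussian with variance at least

$$\gamma^2\sigma^2\sum_{j\le k}(1-\alpha)^j\pi_j\ge\gamma^2\sigma^2\big(1-(1-\alpha)^{k+1}\big)\frac\nu\alpha\ge\frac{\gamma\sigma^2\nu}{64a}=:r^2 .$$

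The first inequality uses that $\pi_j$ is nonincreasing. Put $\phi_m(y)=\sqrt{a\ell}\min\{|y|,r\}$. This is a type I source with $h=\sqrt{\ell\gamma\sigma^2\nu}/8$ and $\beta_k\ge0.3h$.

**Step 2: height $\asymp D\min\{1,\epsilon T\}$.** Assume $D>0$. Apply Lemma B.2 to the $w$-eigenspace of $W$ in $\mathbf 1^\perp$. Take $f=Du/2$ and no noise. Then

$$\tilde y^k=\frac{\gamma D}2\Big(I+(1-\epsilon)^2\sum_{j=1}^kg^{j-1}W^j\Big)u .$$

Put $r=\gamma D/(2(1-gw))$. Since $W\succeq0$ and $(1-\epsilon)^2\le g\le1$, for $k\ge k_0$ we have

$$\|\tilde y^k\|\le r,\qquad\langle u,\tilde y^k\rangle\ge\tfrac19(1-\epsilon)^2(1-g^{k+1})r\ge\frac r{18}.$$

Let $\phi_m(y)=\frac a{10}u_m[y]_{9r}$ and $h=0.9ar$. The inequality $|y-[y]_{9r}|\le y^2/(36r)$ gives $\beta_k\ge ar/360=h/324$. From $\epsilon(1-\epsilon)\le1-gw\le\epsilon+1/T$ we get

$$0.2D\min\{1,\epsilon T\}\le h\le D/2 .$$

So this is a type II source.

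**Step 3: height $\asymp\min\{D,\gamma L\sigma\sqrt S\}$ when $\epsilon T$ is small.** Assume $\sigma,D>0$. Let $\vartheta\in(0,1/e)$ be a small number, to be fixed at the end. Until then, hidden constants do not depend on $\vartheta$. Put $A=2\ln(1/\vartheta)$ and $n=\lceil AT\rceil$, and suppose that

$$\epsilon T\le\vartheta^4/A^2. \tag{16}$$

In particular, $n\le k_0$.

*Choice of $u$.* Let $\Gamma=\sum_{j=0}^nW^j\circ W^j$, where $\circ$ is the entrywise product. Each summand is positive semidefinite by the Schur product theorem, has constant row sums, and commutes with the symmetries of $W$.

Since $W^j\succeq0$ has constant diagonal, its entries are at most $\frac1M\operatorname{tr}W^j\le\pi_{\lfloor j/2\rfloor}$. For a unit vector $e\perp\mathbf 1$ with $We=we$, it follows that

$$\langle e,(W^j\circ W^j)e\rangle=\pi_j-\frac1{2M}\sum_{m,i}(W^j)_{mi}^2(e_m-e_i)^2\ge\pi_j-\pi_{\lfloor j/2\rfloor}(1-w^j).$$

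For $j\le n_0=\lfloor T/4\rfloor$ we have $1-w^j\le1/4$. Hence

$$\langle e,\Gamma e\rangle\ge\tfrac12\sum_{j\le n_0}\pi_j\ge\tfrac12(1-w^{2n_0+2})S\ge S/6 .$$

Lemma B.2, applied to the top eigenspace of $\Gamma$ in $\mathbf 1^\perp$, gives a vector $u$ with $\langle u,\Gamma u\rangle\ge S/54$.

*The source.* On $\mathbb R^2$, let

$$\psi(\theta)=\cos\theta_1+\cos\theta_2+\cos(\theta_1+\theta_2),\qquad\Psi=\nabla^2\psi .$$

Then $\|\Psi\|_{\rm op}\le3$. The Hessian can vanish only if all three cosines vanish, which is impossible. By periodicity, $\inf_\theta\|\Psi(\theta)\|_F>0$.

Put $\delta=\gamma\sigma\sqrt S/\vartheta$ and $f=0$. At the point $y$, node $m$ receives centered Gaussian noise with covariance

$$\frac{\sigma^2}4\Big(I+\frac{u_m}3\Psi(y/\delta)\Big).$$

This matrix is positive semidefinite with trace at most $\sigma^2$. The functions $\phi_m(y)=\frac{a\delta}3u_m\psi(y/\delta)$ are $a$-Lipschitz, are bounded by $a\delta$, and sum to zero.

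*Localization.* Rescale by $\theta=y/\delta$, $\eta=-\gamma\Xi/\delta$ and $\tilde\eta=-\gamma\tilde\Xi/\delta$. The rescaled noises have covariance $\rho(I+\frac{u_m}3\Psi)$, where $\rho=\vartheta^2/(4S)$.

We have $S\ge\frac1M\sum_jw^{2j}\ge T/(2M)$. Together with (15) and orthogonality of the noises, this gives, for all $l$,

$$\|\theta^l\|_2^2+\|\tilde\theta^l\|_2^2\lesssim\rho\Big(S+\frac1{M\epsilon}\Big)\lesssim\frac{\vartheta^2}{\epsilon T},\qquad\|\Pi\theta^l\|_2\lesssim\vartheta,\qquad\rho\sum_{j\le n}\pi_j\lesssim A\vartheta^2. \tag{17}$$

Fix $k\ge k_0$, and put $k'=k-n$ and $\theta_\circ=\bar\theta^{k'}$. The recursion can be written as

$$\theta^{l+1}=W(\theta^l-\epsilon\tilde\theta^l+\tilde\eta^l),\qquad\tilde\theta^l=\theta^l-\epsilon\theta^l+\eta^l .$$

Thus, for $k'\le l\le k$,

$$\tilde\theta^l=\theta_\circ+W^{l-k'}\Pi\theta^{k'}+N^l+E^l,\qquad N^l=\eta^l+\sum_{j=1}^{l-k'}W^j\tilde\eta^{l-j},$$

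where $E^l$ collects the terms with a factor $\epsilon$. By (16) and (17),

$$\|E^l\|_2\lesssim\frac{\epsilon(n+1)\vartheta}{\sqrt{\epsilon T}}\lesssim\vartheta^3 .$$

Let $q^0=\theta^k$ and $q^j=\tilde\theta^{k-j}$ for $1\le j\le n$. These are the points at which the noises in $N^k$ are drawn. Since $w^n\le\vartheta^2$, we obtain

$$\|\tilde\theta^k-\theta_\circ-N^k\|_2\lesssim\vartheta^3,\qquad\|q^j-\theta_\circ\|_2\lesssim\sqrt A\,\vartheta. \tag{18}$$

Each coordinate of $N_m^k$ is a sum of conditionally Gaussian martingale differences. Their variances have deterministic bounds with total at most $2\rho\sum_{j\le n}\pi_j$. The coordinate is therefore sub-Gaussian, and $\mathbb E\|N_m^k\|^3\lesssim A^{3/2}\vartheta^3$.

*Expansion.* Expand $\psi(\theta_\circ+N_m^k)$ around $\theta_\circ$, and write $\Psi_\circ=\Psi(\theta_\circ)$. In the sum weighted by $u_m$, the constant term cancels because $\sum_mu_m=0$. The linear term has mean zero. Hence

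$$\frac1M\sum_mu_m\mathbb E\psi(\tilde\theta_m^k)=\frac1{2M}\sum_mu_m\mathbb E\langle N_m^k,\Psi_\circ N_m^k\rangle+O(A^{3/2}\vartheta^3).$$

Conditionally on the past at time $k'$, the noise terms are orthogonal. So

$$\mathbb E\langle N_m^k,\Psi_\circ N_m^k\rangle=\rho\sum_{j=0}^n\sum_i(W^j)_{mi}^2\,\mathbb E\Big[\operatorname{tr}\Psi_\circ+\frac{u_i}3\operatorname{tr}\big(\Psi_\circ\Psi(q_i^j)\big)\Big].$$

The contribution of $\operatorname{tr}\Psi_\circ$ does not depend on $m$ and cancels. By (17) and (18), replacing $\Psi(q_i^j)$ by $\Psi_\circ$ changes the average over $m$ by $O(A^{3/2}\vartheta^3)$. Therefore

$$\frac1M\sum_mu_m\mathbb E\psi(\tilde\theta_m^k)=\frac\rho6\langle u,\Gamma u\rangle\,\mathbb E\|\Psi_\circ\|_F^2+O(A^{3/2}\vartheta^3)\ge c\vartheta^2-CA^{3/2}\vartheta^3$$

with absolute $c,C>0$. Fix $\vartheta$ so small that the right side is at least $c\vartheta^2/2$. Then $\beta_k\gtrsim a\delta$. After scaling, we obtain a type II source of height $\min\{D/2,a\delta\}\asymp\min\{D,\gamma L\sigma\sqrt S\}$.

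**Combining the steps.** If (16) fails, Step 2 gives height $\gtrsim D\ge B$. If it holds, Step 2 or Step 3 gives height $\gtrsim B$, because

$$B\le\gamma LTD+\min\{D,\gamma L\sigma\sqrt S\}.$$

Together with Step 1, this proves the proposition. ∎

### B.2 The deterministic terms

Use identical noiseless operators, with $z^*=0$ and $z^0=\Omega$.

- **(SM).** For $F(z)=\mu z$, we have $\mathrm{Dist}\ge(1-\gamma\mu)^{2K}\Omega^2\ge e^{-3\gamma\mu K}\Omega^2$.
- **(M).** Let $F(z)=\ell z$ with $\ell=\min\{L,1/(2\gamma K)\}$. Then $\hat z^K\ge\Omega/2$, and the test point $\Omega/4$ gives $\mathrm{Gap}\ge\ell\Omega^2/16$.
- **(NM).** On $\mathbb C\cong\mathbb R^2$, let $F(z)=i\omega z$ with $\omega=\min\{L,1/(\gamma\sqrt{2K})\}$. Then $|z^k|^2\ge(1-\gamma^2\omega^2)^k\Omega^2\ge\Omega^2/2$ for $k\le K$. Both residuals are at least $\omega^2\Omega^2/2$.

These instances give the first term of each bound. It remains to attain the other two terms, since we may then take the worse of two instances.

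### B.3 The strongly-monotone and monotone cases

Given a source of height $h$, define

$$F_m(x,y)=\big(\ell x+[ax]_{c_0h/4}-\phi_m(y),\ ay-f_m\big),$$

with the noise of the source in the second block. Start at $z^0=z^*=0$.

Each $F_m$ is $3a$-Lipschitz, and the heterogeneity is at most $D$. The average $F$ is $\ell/2$-strongly monotone. For type II this holds because the $\phi_m$ cancel. For type I it follows from

$$\ell x^2-\sqrt{a\ell}\,|x|\|y\|+a\|y\|^2\ge\tfrac12(\ell x^2+a\|y\|^2), \tag{19}$$

applied to differences of points.

Let $t=\gamma\ell$ and $X_k=\mathbb E\bar x^k$. Let $d_k$ be the expected node average of $\phi_m(y)-[ax]_{c_0h/4}$ at the extrapolated points, and $d_k'$ the same average at the current points. Then $|d_k|,|d_k'|\le2h$, and $d_k\ge\frac34c_0h$ for $k\ge k_0$. Gossip preserves averages, so

$$\mathbb E\bar x^{k+1/3}=(1-t)X_k+\gamma d_k',\qquad X_{k+1}=(1-t+t^2)X_k+\gamma(d_k-td_k').$$

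If $1/K\le t\le c_0/8$, then $d_k-td_k'\ge c_0h/2-4h\,\mathbf 1_{\{k<k_0\}}$. Summing the recursion gives

$$X_k\ge\frac h\ell\Big(\frac{c_0}2(1-e^{-k/K})-4tk_0\Big).$$

Now $t\le tk_0\le8\ell/L$. Hence there are absolute constants $c_3>0$ and $0<c_2\le c_3/8$ such that

$$\frac1{\gamma K}\le\ell\le c_2L\quad\Longrightarrow\quad\min\{X_K,\ \mathbb E\hat x^K\}\ge\frac{c_3h}\ell. \tag{20}$$

**(SM).** If $\gamma\mu K<1$, Section B.2 already attains the trivial level. Otherwise take $\ell=2\mu\le c_2L$ and the largest $h$ allowed by Proposition B.1. By (20) and Jensen's inequality,

$$\mathrm{Dist}\gtrsim\frac{h^2}{\mu^2}\gtrsim\frac{\gamma\sigma^2\nu}\mu+\frac{B^2}{\mu^2}.$$

**(M).** Put $\ell=1/(\gamma K)$. If $\ell>c_2L$, Section B.2 attains the trivial level. Otherwise take

$$h^2=\min\{a^2\Omega^2,\ c_1(\ell\gamma\sigma^2\nu+B^2)\}. \tag{21}$$

The test point $z=(h/a,0)$ lies in the comparison ball, and $F(z)=(\ell h/a+c_0h/4,\,0)$. By (20),

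$$\mathrm{Gap}\ge\frac{c_0h}4\Big(\frac{c_3h}\ell-\frac ha\Big)\gtrsim\frac{h^2}\ell\gtrsim\min\{L\Omega^2,\ \gamma\sigma^2\nu+\gamma KB^2\}.$$

### B.4 The non-monotone case

Here the bias drives a rotation at its resonant frequency. Put

$$\ell=\frac1{\gamma K},\qquad\omega=\frac1{\gamma\sqrt K},\qquad\zeta=\ell+i\omega .$$

Let $c_4$ be a small absolute constant. If $\omega>c_4L$, Section B.2 attains the trivial level. Otherwise $|\zeta|\le a$, $K\ge64/c_4^2$ and $k_0\le\sqrt K$.

Take a source with height (21), and let $\mathcal P$ be the projection onto the unit disc. For $x,v\in\mathbb C$, define

$$F_m(x,v,y)=\big(\zeta x-\phi_m(y)\mathcal P(v/\Omega),\ \zeta v,\ ay-f_m\big),\qquad z^0=(0,\Omega,0).$$

Since $h\le a\Omega$, each $F_m$ is $3a$-Lipschitz. The heterogeneity is at most $D$. Condition (1) holds with $z^*=0$. For type I this follows from (19), and for type II the operator $F$ is linear and monotone.

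Put $t=\gamma\zeta=1/K+i/\sqrt K$ and

$$q=1-t+t^2=\Big(1-\frac1K\Big)^2-\frac i{\sqrt K}\Big(1-\frac2K\Big).$$

Then $|1-t|\le1$, $|q|\le1$ and $|q|^K\ge1/16$. At every node, $v^k=q^k\Omega$ and $\tilde v^k=(1-t)q^k\Omega$, so the projection is inactive.

Let $\beta_k'=\frac1M\sum_m\mathbb E\phi_m(y_m^k)$. The mean $X_k=\mathbb E\bar x^k$ satisfies

$$X_{k+1}=qX_k+\gamma q^k\big((1-t)\beta_k-t\beta_k'\big),\qquad\text{so}\qquad X_k=\gamma q^{k-1}\sum_{j<k}\big((1-t)\beta_j-t\beta_j'\big).$$

The real part of the $j$-th summand is at least $\beta_j-2h/K$. For small $c_4$ and $K/2\le k<K$, it follows that

$$|X_k|\ge\frac{\gamma h}{16}(c_0k-2k_0-2)\gtrsim\gamma hK .$$

We have $\|F(x,v,y)\|\ge\omega|x|-h$ everywhere. For these $k$, both $\mathbb E\|F(\bar z^k)\|$ and $\frac1M\sum_m\mathbb E\|F(z_m^k)\|$ are therefore at least $\omega|X_k|-h\gtrsim h\sqrt K$. By Jensen's inequality, both residuals are

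$$\gtrsim Kh^2\gtrsim\min\{L^2\Omega^2,\ \sigma^2\nu+KB^2\}.$$

This completes the proof of Theorem 5.2. ∎

## C Proof of Corollary 5.3

**Network characteristics.** A window of length $j$ contains at least $\lfloor j/\tau\rfloor-1$ aligned blocks of length $\tau$. Each block contracts the expected squared disagreement by $1-p$, and the other factors do not expand it. By independence,

$$S\le T\le\tau+\frac\tau{1-\sqrt{1-p}}\le3\chi .$$

Consequently,

$$\nu\lesssim\frac1M+\min\{1,\gamma L\chi\},\qquad B^2\lesssim\min\{D^2,\gamma^2L^2\Delta\}. \tag{22}$$

For the converse, take $W=(1-1/\chi)I+J/\chi$. It satisfies Assumption 3.3, because $(1-p/\tau)^{2\tau}\le e^{-2p}\le1-p$ for $p\le3/4$. For this matrix,

$$T=\chi,\qquad S\ge\frac\chi4,\qquad\nu\ge\frac1M+\frac\alpha{2(\alpha+2/\chi)} .$$

Both estimates in (22) are then two-sided, and Theorem 5.2 applies.

**Tuning in cases (M) and (NM).** After substituting (22), each bound has the form $g_0+\sum_{i=1}^3g_i$, where $g_0$ decreases in $\gamma$ and the other terms do not. We have

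$$\inf_{0<\gamma\le1/(8L)}\Big(g_0+\sum_ig_i\Big)\asymp g_0\Big(\frac1{8L}\Big)+\sum_i\inf_{\gamma>0}(g_0+g_i).$$

The lower estimate is immediate. For the upper estimate, take the smallest of $1/(8L)$ and the three approximate minimizers. Minimizing each pair of monomials gives (6) and (7).

If the chosen stepsize violates $\gamma LK\ge1$, the stated rate is at least of the order of the trivial level. In that case $\gamma=0$ suffices.

**Tuning in case (SM).** Let $\mathcal R$ be the sum of the non-exponential terms in (5). Put

$$\Lambda=\ln(e+\Omega^2/\mathcal R),\qquad\gamma=\min\Big\{\frac1{8L},\frac{4\Lambda}{\mu K}\Big\}.$$

By (2) and (22), $\mathrm{Dist}\lesssim\Omega^2e^{-\mu K/(32L)}+\Lambda^2\mathcal R$. If $\mathcal R=0$, take $\gamma=1/(8L)$.

Conversely, if $\gamma\mu K<1$, Theorem 5.2 gives the trivial level. If $\gamma\mu K\ge1$, its non-exponential terms are $\gtrsim\mathcal R$, and its exponential term is at least $\Omega^2e^{-3\mu K/(8L)}$.

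**Larger stepsizes.** If $1/(8L)<\gamma\le2/L$, apply the lower bounds with $L'=1/(8\gamma)\in[L/16,L)$ in place of $L$. This changes only absolute constants.

If $\gamma>2/L$, take $F_m(z)=Lz$ without noise and $z^0=\Omega$. Then $z^k\ge\Omega$ for all $k$ and $\hat z^K\le-\Omega$, so all three errors are at least of the order of their trivial levels. ∎
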